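# Solution uniqueness in ℓ₁ norm and polyhedral gauge recovery: a proof by smooth minimization

Claude

*Autonomous unpublished manuscript*

This paper gives an elementary proof of the necessary and sufficient conditions for a feasible point to be the unique solution to the real basis pursuit problem. The strict dual certificate in these conditions is obtained as the gradient of a smooth function at its minimizer on the null space of the constraint matrix. The same device then proves, under the original assumptions, both forms of J.Ch. Gilbert's extension to polyhedral gauges on a Euclidean space whose domain meets the feasible set. Besides linear algebra, the proofs only need the existence of a minimizer on a compact set and the vanishing of a derivative at a minimizer. No separation, duality, strict complementarity, or subdifferential calculus theorem is assumed.

**Keywords:** basis pursuit - dual certificate - gauge recovery - ℓ₁ minimization - smoothing - solution uniqueness.

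**AMS MSC 2020:** 90C05, 90C25, 90C46.

**Table of contents**

1. Introduction
2. Calculus tools
   - 2.1 Notation
   - 2.2 Smooth majorant
3. ℓ₁ norm recovery
4. Polyhedral gauge recovery
   - 4.1 Gauge
   - 4.2 Abstract polyhedral gauge recovery
   - 4.3 Finitely generated polyhedral gauge recovery
5. Conclusion

## 1 Introduction

Given a real $m\times n$ matrix $A$ and $b\in\mathbb R^m$, the *basis pursuit* problem is

$$
(P_1)\quad\begin{cases}\inf\ \|x\|_1\\ Ax=b.\end{cases}
$$

A feasible point $\bar x$, with support $I$ and signs $\bar s:=\operatorname{sign}(\bar x_I)$, is known to be its unique solution exactly when

$$
\exists\,\bar y\in\mathbb R^m:\quad A_I^\top\bar y=\bar s\quad\text{and}\quad\|A_{I^c}^\top\bar y\|_\infty<1,\tag{1.1a}
$$

$$
A_I\text{ is injective.}\tag{1.1b}
$$

Gilbert [6; 2016] proves this in his proposition 3.2. He then replaces the norm by a polyhedral gauge and characterizes uniqueness geometrically (his proposition 4.3) and through generators of the unit ball (his proposition 4.10). We give new proofs of these three statements at full strength. In particular, $A$ is arbitrary, the gauge may be infinite or vanish at nonzero points, and the generators may be redundant.

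Sufficiency is the easy direction, and for $(P_1)$ it goes back to Fuchs [5; 2004]. The difficulty is to produce a vector $\bar y$ with *strict* inequalities. The earlier proofs known to us all obtain it from a theorem of convex analysis or linear optimization.

- Foucart and Rauhut [4; 2013, theorem 4.30] separate two convex sets. Zhang, Yin, and Cheng [15; 2015] use linear optimization duality, with $A$ surjective. See Grasmair, Haltmeier, and Scherzer [8; 2011] for a related result.
- Gilbert [6] uses the conjugacy of polyhedral functions and the sum rules for subdifferentials and relative interiors. His finitely generated case also needs the strict complementarity theorem of Goldman and Tucker [7; 1956].
- Mousavi and Shen [11; 2019, §3.1] give the simplest treatment that we know of for general polyhedral functions. They write the objective as a maximum of affine functions and apply strong duality to the active ones. Their conditions are expressed with these affine functions, not with generators of the unit ball.
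- Extensions to sharp minima of nonpolyhedral functions [3; 2021], [9; 2023] rest on subdifferential calculus.

Here $\bar y$ comes from differentiation. If $\bar x$ is the unique solution to $(P_1)$, the function

$$
\varphi(h):=\bar s^\top h_I+\sum_{i\in I^c}\sqrt{1+h_i^2}\tag{1.2}
$$

has a minimizer on the null space of $A$. Its gradient there is orthogonal to that null space, hence of the form $A^\top\bar y$. This is (1.1a), because the slope of $\sqrt{1+t^2}$ lies strictly between $-1$ and $1$. The simplification is that the duality theorems disappear and only the short lemmas 2.1 and 2.2 take their place. For a finitely generated gauge, two short claims and a lemma on representations then replace the passage through polar sets, subdifferentials, relative interiors, and strict complementarity.

Several ingredients are borrowed. Proving a theorem of the alternative by minimizing a smooth function is a classical idea. See Borwein and Lewis [2; 2000, §2.2] for sums of exponentials, and Nesterov [12; 2026] for a recent version with barriers. In particular, lemma 2.2 is Stiemke's theorem [13; 1915] with a known proof. The criterion (3.1) is standard [4], as is the smoothing of $|t|$ by $\sqrt{1+t^2}$. The reduction to active inequalities in section 4.2 follows [11] (see also Mangasarian [10; 1979]). Section 4.3 uses Carathéodory's reduction, and it frees the variables of a maximal support as Adler [1; 2013] and von Stengel [14; 2022] do to prove Tucker's theorem. Our contribution is the construction of the certificate from (1.2), which we have not seen elsewhere, and the assembly of these ideas into direct proofs of the gauge results.

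Section 2 contains the tools. The three characterizations are proved in sections 3, 4.2, and 4.3, independently of one another.

## 2 Calculus tools

### 2.1 Notation

A Euclidean space is a finite dimensional real vector space with a scalar product $\langle\cdot,\cdot\rangle$. A linear map $M$ between two such spaces has null space $\mathcal N(M)$, range $\mathcal R(M)$, and adjoint $M^*$. We often use $\mathcal N(M)^\perp=\mathcal R(M^*)$.

Vector inequalities are componentwise. The *support* of a vector is the set of indices of its nonzero components. An index set $I$ has complement $I^c$, and a subscript $I$ selects components or columns. Conditions indexed by the empty set are true.

The affine hull of a set $S$ is $\operatorname{aff}S$, and $\operatorname{ri}S$ is the interior of $S$ in $\operatorname{aff}S$. We write $\operatorname{Sol}(P)$ for the solution set of a problem $(P)$.

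### 2.2 Smooth majorant

Every dual certificate in the paper comes from the following observation.

**Lemma 2.1 (smooth majorant)** *Let $L$ be a subspace of a Euclidean space $\mathbb E$. Let $\delta:\mathbb E\to\mathbb R$ be continuous, positively homogeneous of degree one, and positive on $L\setminus\{0\}$. If $\varphi:\mathbb E\to\mathbb R$ is differentiable and $\varphi\ge\delta$, then $\nabla\varphi(\bar h)\in L^\perp$ for some $\bar h\in L$.*

PROOF. We may assume $L\ne\{0\}$. Then $\delta$ has a minimum $c>0$ on the unit sphere of $L$, so that $\varphi(h)\ge c\|h\|$ on $L$. Hence $\varphi$ has a minimizer $\bar h$ on $L$, and its derivative at $\bar h$ vanishes in every direction of $L$. □

The next special case is only needed for gauges.

**Lemma 2.2 (Stiemke)** *Let $\ell_1,\dots,\ell_q$, with $q\ge1$, be linear forms on a real vector space $N$. Suppose that at any point where they are all nonpositive, they all vanish. Then $\sum_k\lambda_k\ell_k=0$ for some $\lambda>0$ in $\mathbb R^q$.*

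PROOF. Apply lemma 2.1 to $L:=\{(\ell_1(h),\dots,\ell_q(h)):h\in N\}$, $\delta(v):=\max_k v_k$, and $\varphi(v):=\sum_k e^{v_k}$. The resulting gradient $\lambda$ is positive and orthogonal to $L$. □

## 3 ℓ₁ norm recovery

The following statement is [6; proposition 3.2].

**Proposition 3.1 (solution existence and uniqueness)** *Suppose that $A\bar x=b$. Let $I$ be the support of $\bar x$ and $\bar s:=\operatorname{sign}(\bar x_I)$. Then $\operatorname{Sol}(P_1)=\{\bar x\}$ if and only if (1.1a) and (1.1b) hold.*

PROOF. Set $\delta(h):=\bar s^\top h_I+\|h_{I^c}\|_1$. We have $\|\bar x+h\|_1\ge\|\bar x\|_1+\delta(h)$, with equality for small $h$. Since $\delta$ is positively homogeneous, $\operatorname{Sol}(P_1)=\{\bar x\}$ is equivalent to

$$
\delta>0\quad\text{on }\mathcal N(A)\setminus\{0\}.\tag{3.1}
$$

[(3.1) ⇒ (1.1a)] The function $\varphi$ in (1.2) majorizes $\delta$. Lemma 2.1 with $L=\mathcal N(A)$ gives $\bar h$ and $\bar y$ such that $A^\top\bar y=\nabla\varphi(\bar h)$. The $i$th component of this gradient is $\bar s_i$ for $i\in I$, and $\bar h_i/\sqrt{1+\bar h_i^2}\in\,]-1,1[$ for $i\in I^c$.

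[Under (1.1a), (3.1) ⇔ (1.1b)] For $h\in\mathcal N(A)$,

$$
\delta(h)=\delta(h)-\bar y^\top Ah=\sum_{i\in I^c}\big(|h_i|-(A^\top\bar y)_i\,h_i\big).
$$

This is zero if $h_{I^c}=0$ and positive otherwise. So (3.1) says that no nonzero $h\in\mathcal N(A)$ has $h_{I^c}=0$, which is (1.1b). □

**Example 3.2 (attainment and uniqueness)** Take $A=(1\ \ a)$, $b=1$, and $\bar x=(1,0)$. At the point $t(-a,1)$ of $\mathcal N(A)$, the function (1.2) equals $-at+\sqrt{1+t^2}$. It has a minimizer exactly when $|a|<1$, which is when $\bar x$ is the unique solution. For $|a|=1$, the point $\bar x$ is one of several solutions, and the infimum of $\varphi$ on $\mathcal N(A)$ is finite but not attained. □

## 4 Polyhedral gauge recovery

Let now $A:\mathbb E\to\mathbb F$ be a linear map between Euclidean spaces, $b\in\mathbb F$, and $\mathcal X:=\{x\in\mathbb E:Ax=b\}$. For a polyhedral gauge $f$, we consider

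$$
(P_f)\quad\begin{cases}\inf\ f(x)\\ Ax=b.\end{cases}
$$

Sections 4.1 and 4.2 describe $f$ by inequalities. Section 4.3 describes it by generators and can be read directly after section 2. We never need to convert one description into the other.

### 4.1 Gauge

A *gauge* is a convex, positively homogeneous function $f:\mathbb E\to[0,+\infty]$ with $f(0)=0$. Its *domain* is the set where it is finite. We associate with it the sets

$$
\mathcal B:=\{x:f(x)\le1\},\qquad
\mathcal B^\Delta:=\{x^*:\langle x^*,x\rangle\le1\ \ \forall x\in\mathcal B\},\qquad
\mathcal S(x):=\operatorname*{arg\,max}_{x^*\in\mathcal B^\Delta}\,\langle x^*,x\rangle .
$$

The gauge is *polyhedral* if its epigraph is defined by finitely many affine inequalities. The epigraph is a cone containing the origin, so their constant terms can be set to zero. There are thus finitely many pairs $(p_k,\varepsilon_k)\in\mathbb E\times\mathbb R$ such that, for all $(x,t)\in\mathbb E\times\mathbb R$,

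$$
f(x)\le t\quad\iff\quad\langle p_k,x\rangle\le\varepsilon_kt\ \text{ for all }k.\tag{4.1}
$$

Taking $(x,t)=(0,1)$ shows that $\varepsilon_k\ge0$. Taking $t=1$ shows that

$$
\lambda\ge0\ \text{ and }\ \sum_k\lambda_k\varepsilon_k\le1\quad\Longrightarrow\quad\sum_k\lambda_kp_k\in\mathcal B^\Delta.\tag{4.2}
$$

The following standard formula can be read off these inequalities.

**Lemma 4.1 (polar formula)** *If $f$ is a polyhedral gauge and $x\in\mathbb E$, then $f(x)=\sup\{\langle x^*,x\rangle:x^*\in\mathcal B^\Delta\}$. In particular, if $x^*\in\mathcal S(x)$, then $f(x)=\langle x^*,x\rangle$ is finite and*

$$
\langle x^*,h\rangle\le f(x+h)-f(x)\quad\text{for all }h\in\mathbb E.\tag{4.3}
$$

PROOF. The supremum is nonnegative, since $0\in\mathcal B^\Delta$. If $t>f(x)$, then $x/t\in\mathcal B$, so the supremum is at most $t$. If $0<t<f(x)$, then $\langle p_k,x\rangle>\varepsilon_kt\ge0$ for some $k$. By (4.2), $tp_k/\langle p_k,x\rangle\in\mathcal B^\Delta$, so the supremum is at least $t$. This proves the formula. Using it at $x$ and $x+h$ gives (4.3). □

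### 4.2 Abstract polyhedral gauge recovery

The following statement is [6; proposition 4.3].

**Proposition 4.2 (solution existence and uniqueness)** *Suppose that $f$ is a polyhedral gauge, that its domain meets $\mathcal X$, and that $\bar x\in\mathcal X$. Then $\operatorname{Sol}(P_f)=\{\bar x\}$ if and only if*

$$
\exists\,\bar y\in\mathbb F:\quad A^*\bar y\in\operatorname{ri}\mathcal S(\bar x),\tag{4.4a}
$$

$$
\operatorname{aff}\mathcal S(\bar x)+\mathcal R(A^*)=\mathbb E.\tag{4.4b}
$$

PROOF. [⇐] Let $h\in\mathcal N(A)$ satisfy $f(\bar x+h)\le f(\bar x)$. By (4.3), the form $\langle\cdot,h\rangle$ is nonpositive on $\mathcal S(\bar x)$. It vanishes at the relative interior point $A^*\bar y$, hence on all of $\operatorname{aff}\mathcal S(\bar x)$. It also vanishes on $\mathcal R(A^*)$, so $h=0$ by (4.4b).

[⇒] The value $f(\bar x)$ is finite, since the domain of $f$ meets $\mathcal X$. From now on, $k$ ranges over the *active* indices, those with $\langle p_k,\bar x\rangle=\varepsilon_kf(\bar x)$. By (4.1), for $(h,c)\in\mathbb E\times\mathbb R$,

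$$
\langle p_k,h\rangle\le\varepsilon_kc\ \text{ for all }k\quad\Longrightarrow\quad f(\bar x+th)\le f(\bar x)+tc\ \text{ for small }t>0.\tag{4.5}
$$

The choice $(h,c)=(0,-1)$ shows that some active $\varepsilon_k$ is positive. The choice $c=0$ and uniqueness show that

$$
h\in\mathcal N(A)\ \text{ and }\ \langle p_k,h\rangle\le0\ \text{ for all }k\quad\Longrightarrow\quad h=0.\tag{4.6}
$$

Lemma 2.2 on $\mathcal N(A)$ therefore gives $\lambda>0$ and $\bar y$ with $\sum_k\lambda_kp_k=A^*\bar y$. We scale them so that $\sum_k\lambda_k\varepsilon_k=1$, and we introduce the subspace

$$
V:=\Big\{\sum_k\mu_kp_k:\ \sum_k\mu_k\varepsilon_k=0\Big\}.
$$

If $\mu$ is small and $\sum_k\mu_k\varepsilon_k=0$, then $\sum_k(\lambda_k+\mu_k)p_k$ is in $\mathcal B^\Delta$ by (4.2), and its scalar product with $\bar x$ is $f(\bar x)$. By lemma 4.1, $\mathcal S(\bar x)$ thus contains a neighborhood of $A^*\bar y$ in $A^*\bar y+V$.

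Now let $h\in V^\perp$. By the definition of $V$, there is a number $c$ with $\langle p_k,h\rangle=\varepsilon_kc$ for all $k$. Summing with the weights $\lambda_k$ gives $c=\langle A^*\bar y,h\rangle$. Applying (4.5) to $\pm(h,c)$ and using (4.3), we get $\langle x^*,h\rangle=c$ for every $x^*\in\mathcal S(\bar x)$. Hence $\mathcal S(\bar x)\subset A^*\bar y+V$. It follows that $\operatorname{aff}\mathcal S(\bar x)=A^*\bar y+V$ and that (4.4a) holds.

If this $h$ also lies in $\mathcal N(A)$, then $c=0$, so $h=0$ by (4.6). Thus $V^\perp\cap\mathcal N(A)=\{0\}$. Equivalently $V+\mathcal R(A^*)=\mathbb E$, which gives (4.4b). □

### 4.3 Finitely generated polyhedral gauge recovery

Let $I$ and $J$ be disjoint finite index sets, not both empty, and let $c_i$ ($i\in I$) and $d_j$ ($j\in J$) be vectors of $\mathbb E$. In this section,

$$
\mathcal B:=\operatorname{co}\{c_i:i\in I\}+\operatorname{cone}\{d_j:j\in J\},\qquad0\in\mathcal B,\qquad f(x):=\inf\{t>0:x\in t\mathcal B\}.\tag{4.7}
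$$

Here "co" and "cone" denote the sets of convex and of nonnegative combinations, and a term with an empty index set is omitted.

Let $G:\mathbb R^{I\cup J}\to\mathbb E$ be the linear map whose columns are the $c_i$ and the $d_j$. Let $w\in\mathbb R^{I\cup J}$ equal $1$ on $I$ and $0$ on $J$. A *representation* of $x$ is a vector $z\ge0$ with $Gz=x$, and its *cost* is $w^\top z$.

**Lemma 4.3 (cheapest representation)** *Under (4.7), $f(x)$ is the infimum of the costs of the representations of $x$. This infimum is attained when it is finite.*

PROOF. For the first claim, it suffices to see that $t\mathcal B=\{Gz:z\ge0,\ w^\top z\le t\}$ for $t>0$. This is clear if $I=\varnothing$. Otherwise the definition of $\mathcal B$ gives the same formula with $w^\top z=t$. The two sets agree, because the origin has a representation of cost one, and any nonnegative multiple of it can be added to $z$.

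Suppose that a representation $z$ uses linearly dependent columns. Take $u\ne0$ with $Gu=0$, with support in that of $z$, and with $w^\top u\le0$. We may assume that $u$ has a negative component, since otherwise $w^\top u=0$ and we can take $-u$. Moving from $z$ along $u$ until a component vanishes shrinks the support and does not raise the cost. The infimum can therefore be restricted to representations using independent columns. These are finite in number, since there is at most one per support. □

The following statement is [6; proposition 4.10].

**Proposition 4.4 (solution existence and uniqueness)** *Suppose that $f$ is given by (4.7), that its domain meets $\mathcal X$, and that $\bar x\in\mathcal X$. For $I_+\subset I$ and $J_+\subset J$, consider the conditions*

$$
\bar x=\sum_{i\in I_+}\bar\alpha_ic_i+\sum_{j\in J_+}\bar\beta_jd_j\quad\text{for some }\bar\alpha>0,\ \bar\beta>0,\tag{4.8a}
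$$

$$
\exists\,\bar y\in\mathbb F:\quad
\begin{cases}
\langle A^*\bar y,c_i\rangle=1\ \ (i\in I_+),&\langle A^*\bar y,c_i\rangle<1\ \ (i\in I\setminus I_+),\\
\langle A^*\bar y,d_j\rangle=0\ \ (j\in J_+),&\langle A^*\bar y,d_j\rangle<0\ \ (j\in J\setminus J_+),
\end{cases}\tag{4.8b}
$$

$$
\mathcal N(A)\cap\mathcal R(G_{I_+\cup J_+})=\{0\}.\tag{4.8c}
$$

*The following properties are equivalent:*

- *(i) $\operatorname{Sol}(P_f)=\{\bar x\}$;*
- *(ii) some pair $(I_+,J_+)$ satisfies (4.8a) and (4.8b), and every such pair satisfies (4.8c);*
- *(iii) some pair $(I_+,J_+)$ satisfies (4.8a), (4.8b), and (4.8c).*

PROOF. Call $P=I_+\cup J_+$ *admissible* if (4.8a) and (4.8b) hold. This means that $\bar x$ has a representation $\bar z$ with support $P$ and that, for some $\bar y$ and $r$,

$$
w=G^*A^*\bar y+r,\qquad r_P=0,\qquad r_{P^c}>0.\tag{4.9}
$$

The implication (ii) ⇒ (iii) is trivial. The two claims below give (iii) ⇒ (i) and (i) ⇒ (ii).

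[If $P$ is admissible, then (i) ⇔ (4.8c)] By (4.9), any representation $z$ of a point of $\mathcal X$ has cost

$$
w^\top z=\langle\bar y,b\rangle+r^\top z.\tag{4.10}
$$

By lemma 4.3, $f\ge\langle\bar y,b\rangle$ on $\mathcal X$, with equality exactly at the points having a representation supported in $P$. Since $\bar x$ is such a point,

$$
\bar x\in\operatorname{Sol}(P_f)=\mathcal X\cap\{G_Pv:v\ge0\}.
$$

Two solutions thus differ by an element of $\mathcal N(A)\cap\mathcal R(G_P)$, so (4.8c) implies (i). Conversely, if $h=G_Pv\in\mathcal N(A)$, then $\bar x+th=G_P(\bar z_P+tv)$ is a solution for small $t>0$, so (i) forces $h=0$.

[If (i) holds, an admissible $P$ exists] The value $f(\bar x)$ is finite, since the domain of $f$ meets $\mathcal X$. Among the cheapest representations of $\bar x$, choose one, $\bar z$, whose support $P$ has the most elements. Let $u\in\mathcal N(AG)$ satisfy $w^\top u\le0$ and $u_{P^c}\ge0$. For small $t>0$, the vector $\bar z+tu$ is nonnegative, is positive on $P$, and represents a point of $\mathcal X$ at a cost at most $f(\bar x)$. By (i), it is a cheapest representation of $\bar x$. Hence $w^\top u=0$ and, by the choice of $P$, $u_{P^c}=0$.

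Lemma 2.2 therefore applies on $\mathcal N(AG)$ to the forms $u\mapsto w^\top u$ and $u\mapsto-u_k$ ($k\in P^c$). Dividing by the coefficient of the first form, we obtain $r$ with $r_P=0$, $r_{P^c}>0$, and $w-r\in\mathcal N(AG)^\perp=\mathcal R(G^*A^*)$. This is (4.9). □

**Remark 4.5 (the index sets)** By (4.10), an admissible $P$ is the support of one cheapest representation of $\bar x$ and contains the support of every other. So at most one pair $(I_+,J_+)$ satisfies (4.8a) and (4.8b). It consists of the generators that occur in some cheapest representation of $\bar x$. This rule gives the sets $I_+=\{2,3,4\}$ and $I_+=\varnothing$ found in [6; examples 4.11]. □

## 5 Conclusion

The three uniqueness characterizations of [6] follow from one fact: a coercive differentiable function on a subspace has a stationary point. Uniqueness supplies the coercivity, and the gradient supplies the dual certificate. The strict inequalities hold because the derivative of $\sqrt{1+t^2}$ stays in $]-1,1[$ and that of $e^t$ stays positive. The other results of [6], on the relative interior of the solution set and on numerical methods, have not been considered here.
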